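# On the Query Cost of Partial Knowledge of the Version Space in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner rarely knows all hypotheses that are still possible. It obtains some of them from a reasoner, or it samples a small committee. We determine how many queries this restriction costs. Let the pool contain $n$ queries, and let a fully informed learner need only $k$ of them. Up to factors polynomial in $k$ and $\log n$, the worst-case cost is as follows. With polynomially many reasoner calls it is $\sqrt n$ if every hypothesis predicts every answer. It is $n$ if hypotheses may be incomplete, as in model-based diagnosis. Both lower bounds are unconditional and hold for all randomized learners. With random committees of fixed size $s$, every query selection measure costs $n^{1/r}$, for an integer $r\le\lfloor s/2\rfloor+1$ that can be read off the measure. Split-in-half attains the largest $r$. In the worst case, four random hypotheses per query are thus worth more than any polynomial number of reasoner calls.

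## 1 INTRODUCTION

In *active learning (AL)*, a learner identifies a target hypothesis by asking queries. The hypotheses that agree with the answers so far form the *version space* [14]. Rodler [16] studies this search under two complications that are typical of diagnosis. The learner knows only a subset of the version space, and a hypothesis need not predict the answer to every query. He ranks *query selection measures (QSMs)* by how well a single selected query discriminates within the known subset. This leaves open how many queries are needed in total, and whether any rule can make up for not seeing the whole version space.

Suppose that $k$ queries suffice for a learner that knows the hypothesis class. Greedy splitting of the *entire* version space then needs $O(k^2)$ queries (cf. [6, 10]), but the class may have $2^k$ members. Two substitutes are in use.

The first is a *reasoner*, which finds hypotheses that meet given conditions. It drives version space methods such as [4] and the computation of leading diagnoses [15, 16]. Guarantees for general learners based on consistency or risk minimization oracles are stated in terms of disagreement coefficients or experimental design quantities [9, 12], rather than in terms of $k$.

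The second substitute is *sampling*. Sufficiently large samples give near-optimal learners [20]. Query by Committee uses a fixed number of sampled hypotheses [19], and its classical analysis assumes a lower bound on the information gain [8]. For diagnosis, the choices of QSM and of sample type have been compared experimentally [18, 17].

Consistency checks suffice for passive learning, even with incomplete hypotheses [5]. In online learning, oracle access is known to force additional mistakes [13, 1]. The work closest to our lower bounds is that of Wu [21]. By a recursive composition, he shows that polynomially many risk minimization calls cannot match the halving algorithm in transductive online learning. In these online results an adversary picks the instances. An active learner picks them itself, and can ask about any hidden part of a construction at once.

**Contributions.** We **(1)** give a learner that needs only $O(k^{3/2}\sqrt n)$ queries for complete hypotheses, using yes/no consistency checks, **(2)** prove that the exponent $1/2$ is optimal, **(3)** prove that for incomplete hypotheses a reasoner cannot in general save more than a polylogarithmic factor over asking the whole pool, **(4)** compute the exact exponent of every QSM on random committees of fixed size, and **(5)** show that the best of these exponents is also optimal for query synthesis by partition search. To our knowledge, none of these exponents was known. Tab. 1 summarizes them.

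*Table 1: Worst-case number of queries, up to factors polynomial in $k$ and $\log n$.*

| Access to the version space | Complete hypotheses | Incomplete hypotheses |
|---|---|---|
| polynomially many reasoner calls, best learner | $n^{1/2}$ | $n$ |
| $s$ random hypotheses per query, best QSM | $n^{1/(\lfloor s/2\rfloor+1)}$ | $n^{1/(\lfloor s/2\rfloor+1)}$ |

## 2 PRELIMINARIES

The *pool* $\mathcal U$ is a set of $n\ge2$ queries. A *hypothesis* is a map $h:\mathcal U\to\{0,1,*\}$, where $*$ means that $h$ makes no prediction. In the *complete case* $*$ does not occur, and in the *incomplete case* it may. The learner must output an unknown target $h^*$ from a class $\mathcal H$. Queries are answered by a fixed map $ans:\mathcal U\to\{0,1\}$ that agrees with all predictions of $h^*$. The version space $\mathcal V$ consists of the hypotheses that contradict no answer received. We write $\log$ for $\log_2$.

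As in [16], a query $Q$ partitions a set $V\subseteq\mathcal H$ into $\langle V_Q^+,V_Q^-,V_Q^0\rangle$ according to the values $1,0,*$. It is a *discriminating query (DQ)* if the first two parts are nonempty. A DQ is *strong* if the third part is empty.

**Definition 1.** $\mathrm{OPT}(\mathcal H)$ is the least depth of a decision tree over $\mathcal U$ in which the answers on each root-to-leaf path are consistent with at most one hypothesis.

The following facts are standard.

**Proposition 1.** *Let $\mathrm{OPT}(\mathcal H)\le k$, where $k\ge1$. Then:*

1. *$|\mathcal H|\le2^k$, and any two hypotheses make opposite predictions on some query.*
2. *For every $f:\mathcal U\to\{0,1\}$ there is a set $P$ of at most $k$ queries such that at most one hypothesis is consistent with $f$ on $P$.*
3. *For every $\mathcal V\subseteq\mathcal H$ some query $Q$ has $\min(|\mathcal V_Q^+|,|\mathcal V_Q^-|)\ge(|\mathcal V|-1)/k$.*

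*Proof.* Every hypothesis is consistent with some leaf. Two hypotheses without opposite predictions would share a leaf. This gives (1). For (2), follow the tree using the answers $f$. For (3), let $f(Q)$ be the answer that eliminates the smaller of $\mathcal V_Q^+$ and $\mathcal V_Q^-$, and apply (2). ∎

**Definition 2.** A *filter* assigns to each query a set of allowed values in $\{0,1,*\}$. A hypothesis *passes* it if all its values are allowed. A *reasoner* holds a fixed ranking of $\mathcal H$. Given a filter and an integer $K\ge1$, it returns the first $K$ hypotheses that pass, or all of them if there are fewer. This call has *cost* $K$. A *reasoner-based learner* accesses $\mathcal H$ only through such calls. It may be randomized and may otherwise compute without restriction.

A reasoner can check consistency, test entailments, and explore answers that have not been given. If the ranking is by prior probability, it returns the $K$ most probable hypotheses of any actual or hypothetical version space.

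**Definition 3.** Fix $s\ge2$. A *profile* is a triple $(v^+,v^-,v^0)$ of nonnegative integers with sum $s$ and $v^+,v^-\ge1$. A *QSM* is a real function $\varphi$ on profiles, to be maximized. Before each query, the *committee learner* for $\varphi$ draws a fresh uniformly random $s$-subset $V\subseteq\mathcal V$. It asks a DQ that maximizes $\varphi(|V_Q^+|,|V_Q^-|,|V_Q^0|)$, breaking ties uniformly at random. If $|\mathcal V|<s$, it asks any DQ for $\mathcal V$. It stops when $|\mathcal V|=1$.

Under a uniform prior, all QSMs of [16] with fixed parameters have this form, up to sign.

**Example:** Let $\mathcal H=\{h_1,\dots,h_4\}$, and let three queries have the following partitions.

| | $V^+$ | $V^-$ | $V^0$ | profile |
|---|---|---|---|---|
| $Q_1$ | $h_1,h_2$ | $h_3,h_4$ | $\emptyset$ | $(2,2,0)$ |
| $Q_2$ | $h_1,h_3$ | $h_2,h_4$ | $\emptyset$ | $(2,2,0)$ |
| $Q_3$ | $h_1$ | $h_2$ | $h_3,h_4$ | $(1,1,2)$ |

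Then $\mathrm{OPT}(\mathcal H)=2$. The filter that allows $\{1,*\}$ on $Q_3$ and everything elsewhere is passed by $h_1,h_3,h_4$. This is the version space after $ans(Q_3)=1$. ∎

## 3 ANALYSIS OF REASONERS AND COMMITTEES

We first give the reasoner-based learner (Prop. 2) and the matching lower bounds (Prop. 3), which are our main result. We then classify QSMs on random committees (Props. 6 and 7).

**Query Synthesis with a Reasoner.** The learner uses the specifying sets of Hegedüs [10]. It finds them by the reweighting method of Clarkson [3] and of Brönnimann and Goodrich [2].

**Proposition 2.** *In the complete case there is a reasoner-based learner with the following guarantee. Given an integer $k$ with $\max(\mathrm{OPT}(\mathcal H),\log n)\le k\le n$, it finds $h^*$ with probability at least $0.9$ after $O(k^{3/2}\sqrt n)$ queries. It runs in time polynomial in $n$ and only asks the reasoner whether partial labelings are consistent.*

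*Proof.* Call $S\subseteq\mathcal U$ *specifying* for a labeling $f$ if at most one hypothesis agrees with $f$ on $S$. We first find such a set of size at most $24k^2$ without asking any query.

Give each query weight 1. Draw a sample $S$ of $24k^2$ queries, independently and in proportion to their weights. A depth-first search over partial labelings, with $O(n)$ consistency checks, either shows that $S$ is specifying or finds two hypotheses that agree with $f$ on $S$. In the first case, return $S$. In the second, let $B$ be the set of queries on which at least one of the two differs from $f$. If $B$ carries at most a $1/(4k)$ fraction of the weight, double the weights in $B$. Then draw again.

With probability at least $1-2^ke^{-3k}\ge1/2$, every hypothesis that agrees with $f$ on $S$ differs from $f$ on at most a $1/(8k)$ fraction of the weight. So each draw leads to a return or a doubling with probability at least $1/2$.

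Every doubled set meets the set $P$ of Prop. 1.2. After $j$ doublings, some member of $P$ therefore has weight at least $2^{j/k}$, while the total weight is at most $ne^{j/(4k)}$. Hence $j\le3k\ln n$, and the expected number of draws is $O(k\log n)$.

The learner starts by asking $\lceil k^{3/2}\sqrt n\rceil$ independent uniform queries. It lets $f$ be any consistent hypothesis. Except with probability $2^ke^{-7k}<0.01$, this $f$ differs from $h^*$ on at most $7\sqrt{n/k}$ queries.

Then the learner repeatedly finds a specifying set $S$ for $f$ and asks all of $S$. If the answers agree with $f$, the unique hypothesis that agrees with $f$ on $S$ is $h^*$. Otherwise it corrects $f$ where it was wrong. The corrected $f$ need not belong to $\mathcal H$. There are at most $7\sqrt{n/k}+1$ rounds of at most $24k^2$ queries each. Stop after that many rounds, or after a sufficiently large polynomial number of draws. Markov's inequality gives the claim. ∎

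**Limits of a Reasoner.** The square root cannot be improved, and it is lost altogether for incomplete hypotheses.

**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge n$ and $k=C\log^4n\,\log^2N$. Suppose a reasoner-based learner has total reasoning cost at most $N$ and asks at most $b$ queries. Suppose it finds the target with probability at least $2/3$ on every instance with $\mathrm{OPT}(\mathcal H)\le k$. Then*

1. *$b\ge c\sqrt{n/k}$ in the complete case, and*
2. *$b\ge c\,n/k$ in the incomplete case.*

For polynomial $N$, there are thus classes with $\mathrm{OPT}=O(\log^6n)$ that require $\Omega(\sqrt n/\log^3n)$ and $\Omega(n/\log^6n)$ queries, respectively. The exponents $1/2$ and $1$ persist for $N=2^{n^{o(1)}}$.

The hard class consists of $T$ stages, each with a secret key. An informed learner finds the stage of the target by binary search. For any other learner, the hypotheses of the current stage can imitate those of all later stages, so the reasoner discloses nothing about them. Such a learner must pass through the stages almost one by one. The difficulty is to obtain this imitation without making the class hard for the informed learner.

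**The Hard Classes.** One construction serves both cases. Put $\bot=0$ in the complete case and $\bot=*$ in the incomplete case. Let

$$\Lambda=\lceil\log n\rceil,\quad \lambda=\lceil\log(100nN)\rceil,\quad \kappa=4\Lambda\lambda,\quad g=\Lambda(\Lambda+2)\kappa+\lambda,\quad A=8\lambda g .$$

Then $A\Lambda=O(\log^4n\log^2N)$. Let $T=2^L$ be the largest power of two with $4AT^2\le n$ in the complete case, and with $4A\Lambda T\le n$ in the incomplete case. We may assume that such a $T\ge2$ exists. Otherwise Prop. 3, with $c$ small, only claims that one query is needed. Note that $L\le\Lambda$.

*Stages.* The stages are $0,\dots,T-1$. For $1\le u<T$, let $2^{\ell(u)}$ be the largest power of two dividing $u$, and put $\ell(0)=0$. For $u\ge1$ define the sibling dyadic intervals

$$J_u=[u-2^{\ell(u)},u),\qquad I_u=[u,u+2^{\ell(u)}).$$

Call $u$ a *guard* of $t$ if $t\in J_u$. A stage $t$ has at most $L$ guards, and their intervals $I_u$ partition the stages after $t$. Each stage lies in at most $L$ intervals $I_u$. For instance, if $T=8$, stage 2 has the guards 3 and 4, with intervals $\{3\}$ and $\{4,5,6,7\}$.

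*Pool.* Each stage $w$ owns a *block* $R_w$ of queries. The block consists of $A$ *cells*, arranged in $g$ *groups* of $8\lambda$ cells. Each cell contains $q_w$ queries, where

$$q_w=4T\ \text{ (complete case)},\qquad q_w=4\cdot2^{\ell(w)}\ \text{ (incomplete case)}.$$

Since $\sum_w2^{\ell(w)}=1+LT/2\le\Lambda T$, the blocks contain at most $n$ queries. All hypotheses predict 0 on the remaining queries, which we ignore.

*Masks.* The *zone* of $u\ge1$ is $Z_u=\bigcup_{w\in I_u}R_w$. Its *default word* $d_u$ equals 0 on $R_u$ and $\bot$ on the rest of $Z_u$. A *mask* for $u$ is a word on $Z_u$ that differs from $d_u$ in at most $\kappa$ places. In the complete case masks do not use $*$.

There are at most $(2n+1)^\kappa\le2^{(\Lambda+2)\kappa}$ masks for $u$. So for each stage $t$ we can fix a surjection $M_t$ from $\{0,1\}^{g-\lambda}$ onto the tuples that contain one mask for each guard of $t$.

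*Secrets.* Block $w$ has three secrets. All random choices are independent.

- *Marks.* In each cell, a uniformly random ordered pair of distinct queries is marked. The first stands for the bit 0 and the second for the bit 1. For $a\in\{0,1\}^A$, the word $e_w(a)$ on $R_w$ has a single 1 in each cell $i$, at the marked query that stands for $a_i$. It is 0 elsewhere.
- *Key.* The string $y_w$ is uniform in $\{0,1\}^A$.
- *Frozen set.* The set $F_w$ contains each query of $Z_w$ with probability $1/(4\Lambda)$. We put $F_0=\emptyset$.

A query $Q$ is *frozen at stage $t$* if $Q\in F_u$ for some $u\le t$. Its *frozen value* is $d_u(Q)$ for the least such $u$. A query of $R_w$ that is not frozen at stage $w$ is never frozen. A cell of $R_w$ is *usable* if neither of its marked queries is frozen at stage $w$.

*Hypotheses.* Fix a stage $t$ and $a\in\{0,1\}^A$. For each group of $R_t$, take the parity of the bits of $a$ in its usable cells. Applying $M_t$ to the first $g-\lambda$ parities selects a mask for each guard of $t$. The hypothesis $h_{t,a}$ takes the frozen value on every query that is frozen at stage $t$. On all other queries,

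$$h_{t,a}=\begin{cases}e_w(y_w)&\text{on }R_w\text{ for }w<t,\\ e_t(a)&\text{on }R_t,\\ \text{the selected mask}&\text{on }Z_u\text{ for each guard }u\text{ of }t.\end{cases}$$

Let $\mathcal H$ be the set of all $h_{t,a}$, ranked by least stage and then lexicographically. The hypotheses of stages at most $t$, and their ranking, depend only on the secrets of the blocks before $t$, the marks of $R_t$, and $F_t$.

The target is $h^*=h_{T-1,y_{T-1}}$. In the complete case, $ans=h^*$. In the incomplete case, $ans$ on $R_w$ is $e_w(y_w)$ with the entries in $F_w$ set to 0. This agrees with $h^*$, because $h^*$ abstains on the queries of $R_w$ that are frozen before stage $w$. We will use two facts:

- **(a)** In both cases, every unmarked query has answer 0.
- **(b)** In the incomplete case, the answers on $R_w$ depend only on the secrets of block $w$.

Call a block *good* if each of its groups has at least $\lambda$ usable cells. Call the instance good if all blocks are good.

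**Proposition 4.** *The instance is good with probability at least $0.99$. A good instance has $\mathrm{OPT}(\mathcal H)\le2A(L+1)$.*

*Proof.* Given the marks, cells are usable independently, each with probability at least $1-2L/(4\Lambda)\ge1/2$. By Hoeffding's inequality, a group has fewer than $\lambda$ usable cells with probability at most $e^{-9\lambda/4}\le2^{-\lambda}$. There are at most $n$ groups, which proves the first claim.

Suppose the stage $t$ of a hypothesis is known to lie in $J_u\cup I_u$. Ask the marked queries in the usable cells of $R_u$. If $t\in J_u$, the hypothesis predicts 0 on all but at most $\kappa$ of them. If $t\in I_u$, it predicts a 1 in every usable cell, hence on at least $g>\kappa$ of them. The number of positive answers thus decides between $J_u$ and $I_u$, and $L$ such tests determine $t$.

Now ask all marked queries of $R_t$. This reveals $a_i$ for every cell $i$ with an unfrozen marked query. The hypothesis $h_{t,a}$ depends on no other bit of $a$. ∎

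Next we show that each stage hides all later ones.

**Proposition 5.** *Fix a stage $t$ and a filter. Fix all secrets except $y_t$ and the sets $F_u$ of the guards $u$ of $t$, and suppose that $R_t$ is good. With probability at least $1-n2^{-\lambda}$ the following holds. If some $h_{t',a'}$ with $t'>t$ passes the filter, then at least $2^\lambda$ distinct hypotheses of stage $t$ pass it.*

*Proof.* Call a usable cell of $R_t$ *free* if, for both values of its bit, the filter allows the resulting values on its two marked queries. For a guard $u$, let $B_u$ be the set of queries $Q\in Z_u$ that are not frozen at stage $t$ and on which the filter forbids $d_u(Q)$. These notions do not depend on the unfixed secrets.

We exclude two kinds of events.

- A group has no free cell, but the filter allows $e_t(y_t)$ on the marked queries of all its usable cells. Each of these cells forbids at least one bit value. So the probability is at most $2^{-\lambda}$ per group.
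- A guard $u$ has $|B_u|>\kappa$, but $F_u\cap B_u=\emptyset$. The probability is at most $(1-1/(4\Lambda))^\kappa\le e^{-\lambda}$ per guard.

The total excluded probability is at most $(g+L)2^{-\lambda}\le n2^{-\lambda}$.

Now let $h'=h_{t',a'}$ pass, where $t'>t$. It equals $e_t(y_t)$ on the unfrozen queries of $R_t$, so every group has a free cell. We claim that every guard $u$ of $t$ has a mask that the filter allows on the part of $Z_u$ not frozen at stage $t$.

If $t'<u$, then $t'\in J_u$, so $u$ is also a guard of $t'$. For $t<v\le t'$ we have $I_v\subseteq J_u$, so $F_v$ does not meet $Z_u$. The same queries of $Z_u$ are therefore frozen at stages $t$ and $t'$, and the mask of $h'$ serves.

If $t'\ge u$, then $h'$ equals $d_u$ on $F_u\cap B_u$, since no $F_v$ with $t<v<u$ meets $Z_u$. As $h'$ passes, this intersection is empty. Hence $|B_u|\le\kappa$. The word that equals $h'$ on $B_u$ and $d_u$ elsewhere is then a suitable mask. This proves the claim.

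Choose $g-\lambda$ parities that $M_t$ maps to these masks, and choose the last $\lambda$ parities arbitrarily. We obtain a string $a$ with these parities from $y_t$ by flipping at most one free cell per group.

The hypothesis $h_{t,a}$ agrees with $h'$ on the earlier blocks and on all queries frozen at stage $t$. On $R_t$ it differs from $h'$ only at marked queries of free cells. On the remaining queries it follows the chosen masks. So it passes the filter. The $2^\lambda$ choices of the last parities give distinct hypotheses. ∎

*Proof of Proposition 3.* Choose $C$ so that $2A(L+1)\le k$. By the choice of $T$, it suffices to refute $b\le T/50$. Run the learner on the random instance, enforcing its budgets. By Prop. 4, the event that the instance is good and the learner succeeds has probability at least $0.66$. Fix the learner's coins so that this remains true.

*A simulated game.* We compare the real run with a game that has a *clock* $t$, initially 0. The *view* contains the transcript, all secrets of the blocks before $t$, the marks of $R_t$, and $F_t$. Reasoner calls are answered as if the class contained only the stages up to $t$. These replies are functions of the view. Queries are answered truthfully, with the following bookkeeping.

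Initially no block is *spoiled*. Consider a query in an unspoiled block $R_w$ with $w>t$. If it is marked, or if it is the $(q_w/4)$-th query to this block, then $R_w$ becomes spoiled and its secrets join the view. Otherwise the view records that the query is unmarked.

A spoiled block $R_w$ makes some stages *unsafe*: all stages in the complete case, and those in $J_w\cup\{w\}$ in the incomplete case. In both cases it makes at most $q_w/2$ stages unsafe.

After every query, the clock moves to the next stage that is not unsafe, and the view is extended accordingly. If there is no such stage, the game is *abandoned*.

*Distribution of the secrets.* Until the game is abandoned, every answer is determined by the updated view. For blocks up to the old clock value this holds because the clock has advanced. For unmarked queries it is fact (a). For spoiled blocks it is fact (b), since in the complete case the first spoiled block ends the game.

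By induction, a given view therefore occurs exactly when the revealed secrets have the stated values and the recorded queries are unmarked. Given the view, the unrevealed secrets remain independent. Keys and frozen sets have their original distributions, and marks are uniform subject to the recorded exclusions. As the current stage $t$ is not unsafe, $y_t$ and the sets $F_u$ of its guards are unrevealed.

*Abandonment is unlikely.* Let $b_w$ be the number of queries to $R_w$. An unspoiled block has fewer than $q_w/4$ recorded queries. So a query to an unspoiled block after the clock is marked with conditional probability at most $2/(3q_w/4)\le4/q_w$. Hence

$$\Pr[R_w\text{ is spoiled}]\le\frac{4\,\mathbb E b_w}{q_w}+\Pr\Big[b_w\ge\frac{q_w}4\Big]\le\frac{8\,\mathbb E b_w}{q_w}.$$

The expected number of unsafe stages is thus at most $4b$. If the game is abandoned, each of the $T$ stages either is unsafe or was the clock value at some query. By Markov's inequality, this has probability at most $5b/T\le0.1$.

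*The simulation is faithful.* Consider a reasoner call made while the current block is good. Its filter is determined by the view, and it requests $K\le N\le2^\lambda$ hypotheses. By Prop. 5, except with conditional probability $n2^{-\lambda}$, either no later hypothesis passes, or at least $K$ hypotheses of the current stage pass. In both cases the real reasoner gives the simulated reply. So the probability that the instance is good and some reply differs is at most $Nn2^{-\lambda}\le0.01$.

*The output is wrong.* Suppose the learner stops at clock $t$, and $R_t$ is good. Given the view, $y_t$ is uniform. The target encodes at least $\lambda$ bits of $y_t$ in the usable cells of $R_t$. So the output is correct with probability at most $2^{-\lambda}\le0.01$.

Altogether, the instance is good and the real run succeeds with probability at most $0.12$. This is a contradiction. ∎

**Consequences for Diagnosis.** The hard classes are diagnosis problems in the sense of Reiter [15]. Introduce a component for each pair of a query and a label. Let the system description state that, for some $h\in\mathcal H$, all predictions of $h$ are true and every healthy component is one of these predictions. By Prop. 1.1, the minimal diagnoses correspond to the hypotheses, and each entails exactly the predictions of its hypothesis.

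Checking this description against a set of health and measurement literals takes one reasoner call. Prop. 3 therefore applies to every diagnosis engine that uses the model only through such checks, whatever its QSM or synthesis method.

**Random Committees.** We now turn to sampling. Here the cost depends on the QSM, through a single integer.

**Definition 4.** The *balance* of a profile is $\min(v^+,v^-)$. Let $\varphi^*$ be the largest value of $\varphi$ on profiles with $v^0=0$. The *order* $r(\varphi)$ is the least of the following numbers:

- the balance of a profile with $\varphi>\varphi^*$;
- one plus the balance of a profile with $\varphi=\varphi^*$.

In the complete case, only profiles with $v^0=0$ are considered.

Clearly $1\le r(\varphi)\le\lfloor s/2\rfloor+1$.

**Example (cont'd):** Let $s=4$. Split-in-half maximizes the balance. Its only best profile is that of $Q_1$, so its order is 3. The answer entropy gives $Q_1$ and $Q_3$ the same maximal value. In the incomplete case its order is therefore 2. ∎

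**Proposition 6.** *Let $r=r(\varphi)$ and $\mathrm{OPT}(\mathcal H)\le k$, where $k\ge1$. For every target and every $ans$, the committee learner for $\varphi$ asks $O_s(k^{2s+2}\,n^{1/r})$ queries in expectation.*

*Proof.* By Prop. 1.1, a DQ exists whenever $|\mathcal V|\ge2$. Each DQ eliminates a hypothesis, so at most $4sk$ queries remain once $|\mathcal V|\le4sk$. Assume $|\mathcal V|>4sk$, and put

$$p_Q=\frac{\min(|\mathcal V_Q^+|,|\mathcal V_Q^-|)}{|\mathcal V|},\qquad\gamma=(4k)^{-s},\qquad\tau=\Big(\frac{\gamma}{2^{s+2}n}\Big)^{1/r}.$$

By Prop. 1.3, some query $Q^*$ has $p_{Q^*}\ge1/(2k)$. Draw the committee one member at a time. Each draw lands in a prescribed predicting side of $Q^*$ with conditional probability at least $1/(2k)-s/|\mathcal V|\ge1/(4k)$. So $Q^*$ has the value $\varphi^*$ with probability at least $\gamma$.

Call $Q$ *light* if $p_Q\le\tau$. A light query has balance at least $j$ with probability at most $2^s\tau^j$. By Def. 4, some light query has a value above $\varphi^*$ with probability at most $2^sn\tau^r=\gamma/4$. Likewise, the expected number of light queries with value $\varphi^*$ is at most $2^sn\tau^{r-1}=\gamma/(4\tau)$.

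Hence, with probability at least $\gamma/2$, three things hold together: $Q^*$ has the value $\varphi^*$, no light query has a larger value, and at most $1/\tau$ light queries have the same value. For such a committee, let $X$ be the set of optimal queries. There are three cases.

- If the optimal value exceeds $\varphi^*$, no member of $X$ is light.
- If it equals $\varphi^*$ and $|X|>2/\tau$, at most half of $X$ is light.
- If it equals $\varphi^*$ and $|X|\le2/\tau$, then $Q^*$ is selected with probability at least $\tau/2$.

In each case the mean of $p_Q$ over $X$ is at least $\tau/(4k)$. The selected query thus has $\mathbb E p_Q\ge\rho:=\gamma\tau/(8k)$.

Either answer lowers $\ln|\mathcal V|$ by at least $p_Q$, and initially $\ln|\mathcal V|\le k$. The expected number of queries is therefore at most $k/\rho+4sk=O_s(k^{2s+2}n^{1/r})$. ∎

The matching lower bound also covers the two-step query synthesis of [16], when its second step is uniform. Call a learner *partition-first* if it draws committees as in Def. 3, chooses a realizable partition of the committee by any method, and asks a uniformly random query with that partition.

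**Proposition 7.** *Fix $s\ge2$ and either the complete or the incomplete case. Let $r=r(\varphi)$ for the committee learner of a QSM $\varphi$, and let $r=\lfloor s/2\rfloor+1$ for a partition-first learner. For all large $n$ there is an instance with $\mathrm{OPT}(\mathcal H)\le\lceil\log n\rceil$ on which the learner asks $\Omega_s((n/\log n)^{1/r})$ queries in expectation.*

*Proof.* Let $D=\lceil\log n\rceil$ and $p=(C_sD/n)^{1/r}$, where $C_s$ is a large constant. Index the hypotheses by $\{0,1\}^D$. The pool contains $D$ *bit queries* that ask for the bits of the index, so $\mathrm{OPT}(\mathcal H)\le D$.

The other queries are *decoys*. Split them as evenly as possible into those with *usual label* 0 and those with usual label 1. Independently for each decoy, each hypothesis predicts the unusual label with probability $p$. Otherwise it predicts the usual label in the complete case. In the incomplete case it instead predicts the usual label or abstains, with equal probability.

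For large $n$ we have $p\le1/3$, and there are at least $n/3$ decoys of each kind. Fix an $s$-set $V$ and a partition of it whose smaller predicting side has size $j\le r$. In the complete case, let its third part be empty. The expected number of decoys that induce this partition is at least

$$3^{-s-1}np^j=3^{-s-1}C_sDp^{j-r}.$$

There are at most $3^s2^{Ds}$ such pairs of a set and a partition. Also $p2^D\ge C_sD$. By Chernoff and union bounds, we can fix a class with two properties:

- **(i)** Each such partition is induced by at least $Dp^{j-r}$ decoys.
- **(ii)** On each decoy, at most a $2p$ fraction of the hypotheses predict the unusual label.

At every step with a committee of size $s$, a bit query is now selected with probability at most $p$. For a QSM, bit queries that discriminate are strong and so have value at most $\varphi^*$. Consider the profile that determines $r$ in Def. 4. If its value exceeds $\varphi^*$, then by (i) some decoy beats all bit queries. Otherwise its balance is $r-1$, and at least $D/p$ decoys are as good as any bit query. For a partition-first learner, every partition has $j\le r-1$ and is induced by at least $D/p$ decoys.

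Run the learner for $b=\lfloor1/(8p)\rfloor$ steps with the usual labels as answers, and stop if it selects a bit query. With probability at least $7/8$ it selects none. By (ii), at least three quarters of the hypotheses then survive.

Choose the target uniformly and independently, and let $ans$ give the usual label where the target abstains. With probability at least $\frac78\cdot\frac34>\frac12$, the real run coincides with this run and is unfinished after $b$ steps. So some target forces at least $b/2$ queries in expectation. ∎

**Superiority Between QSMs.** By Props. 6 and 7, $1/r(\varphi)$ is the exact exponent of $\varphi$. Tab. 2 lists the orders of the QSMs of [16], except for the reinforcement learning measure, whose parameter changes during the run. The entries follow by inserting a uniform prior into their definitions.

*Table 2: Orders of QSMs for even $s\ge4$. A larger order is better.*

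| QSM | Best profiles | Complete | Incomplete |
|---|---|---|---|
| $\mathsf{SPL}_z,\mathsf{ENT}_z,\mathsf{EMCa}_z$ (all $z>0$), $\mathsf{EMCb}$ | $(s/2,s/2,0)$ | $s/2+1$ | $s/2+1$ |
| $\mathsf{LC},\mathsf M,\mathsf H,\mathsf{GI},\mathsf{VE},\mathsf{KL}$ | $v^+=v^-$ | $s/2+1$ | $2$ |
| $\mathsf{BME}$ | balance $s/2-1$ and $v^+\ne v^-$ | $s/2$ | $s/2$ |
| $\mathsf{MPS},\mathsf{MPS}'$ | balance $1$ and $v^0=0$ | $2$ | $2$ |

Rodler recommends penalizing hypotheses that make no prediction, and Tab. 2 quantifies the benefit. With incomplete hypotheses, uncertainty sampling and vote entropy stay at the exponent $1/2$ for every even committee size. Any positive penalty $z$ yields the optimal exponent $2/(s+2)$. On the other hand, satisfying his discrimination preference order does not ensure a good exponent, since $\mathsf{MPS}'$ satisfies it and has order 2.

## 4 CONCLUSIONS

For classes that an informed learner can search with few queries, we have determined how the worst-case cost grows with the pool size. A reasoner yields a quadratic saving for complete hypotheses and essentially none for incomplete ones. Random committees of size $s$ yield the exponent $1/(\lfloor s/2\rfloor+1)$ in both cases, provided the QSM is suitably chosen.

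The polynomial dependence on $k$ is not tight in our bounds. Moreover, Prop. 3 concerns access through filters with a fixed ranking. It does not cover learners that optimize objectives of their own choice. Nor does it cover learners that pass arbitrary formulas about the model to a satisfiability solver, which permits sampling [11]. Some additional access or structure is necessary for any efficient method that is to come close to the optimal number of queries in general.
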